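# Ranking Articles without Knowing Their Sentiment Words

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke, Kelly and Xiu (2019) prove that their SESTM procedure ranks news articles consistently once it can recover every sentiment word. Their condition asks for a per-word signal-to-noise ratio of order $\log^2 m$, where $m$ is the dictionary size. We determine how far it can be relaxed when articles are short, the dictionary is large, and each word occurs often enough in training. Suppose a new article has at most $\ell$ words, at least $L$ of which carry sentiment. For fixed tone strength and a fixed small ranking error, the ratio needed in the worst case is of order $\log(1+\sqrt{\ell}/L)$. This does not depend on $m$ and can tend to zero. For $L=\ell^{1-\beta}$ with $\beta>1/2$, we find the exact constant. We also find the exact threshold for scores that place two merged texts between their separate scores, a class that contains SESTM under every tuning. This class reaches the optimal threshold if and only if $\beta\ge 3/4$.

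**Key words:** Text Mining, Sentiment Analysis, Ranking, Screening, Minimax Lower Bound, Phase Diagram

## 1 Introduction

Text is now a common input to portfolio choice. A typical strategy scores each news article, sorts firms by score, and trades the two ends of the list. Such a strategy depends on the scores only through their order. It is therefore natural to ask how much training data it takes to get the order right.

Ke, Kelly and Xiu (2019), henceforth KKX, give a model in which this question is precise. An article mixes sentiment-charged words, drawn from two topics, with neutral words whose distribution is left unspecified. Their procedure, SESTM, uses returns to screen for charged words, estimates the topics, and scores new articles by penalized likelihood. Its final guarantee, their Theorem C.5, is that the rank correlation between scores and true sentiment tends to one. The proof passes through exact recovery of the charged set. Write $Z$ for the squared $z$-score that the training sample gives to the weakest admissible word. Their condition (C.11) is then $Z\gtrsim\log^2m$, where $m$ is the dictionary size.

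In this paper we find the smallest $Z$, and hence the smallest training sample, at which ranking is possible. The results are worst-case statements about rules that score one article at a time. They assume short new articles, a large dictionary, and enough occurrences of each word to estimate its frequency. Appendix B gives the conditions.

Our first result is a lower bound for all such rules, together with a rule that attains it. Suppose a new article has at most $\ell$ words, of which at least $L$ are charged. For fixed tone strength and a fixed small error, the requirement is
$$Z\asymp\log\big(1+\sqrt{\ell}/L\big). \tag{1}$$
When $L\gg\sqrt\ell$, articles can thus be ranked while $Z\to0$, so that the training counts of a charged word are indistinguishable from those of a neutral word. The binding difficulty in this regime is *counting* the charged words in an article. If that count were disclosed, $Z\asymp\ell/L^2$ would suffice, which is the square of (1).

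Our second result gives the exact constant when $L=\ell^{1-\beta}$ and $\beta>1/2$. Above the threshold, ranking is consistent. Below it, no rule beats a coin toss in the worst case.

Our third result limits what any refinement of SESTM's screening or tuning can achieve. Call a score *averaging* if the score of two merged texts always lies between their separate scores. SESTM has this property, as does every weighted average of word scores. We determine the exact threshold for the entire class. It is optimal for $\beta\ge3/4$, loses a constant factor for $1/2<\beta<3/4$, and loses a power of $\ell$ for $\beta<1/2$ when returns are weakly informative.

This paper is related to the literature on rare and weak signals. The two curves in our phase diagram are the detection boundary of Ingster (1997) and the boundary of the maximum test in Donoho and Jin (2004). Donoho and Jin (2008) and Ingster, Pouet and Tsybakov (2009) show that Gaussian classification can succeed without exact feature selection, and they are the closest precedents for our second result. Donoho and Kipnis (2022) study detection in word-frequency tables. We borrow from this literature the use of liberal thresholds and of moment bounds on likelihood ratios. In our problem, article length takes the place of dimension, and the target is a ratio with an unknown denominator. The maximum-test curve also becomes a lower bound for a whole class of rules.

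A second strand studies classification over large alphabets, where a longer test sample can substitute for training data (Huang and Meyn, 2012; Gerber and Polyanskiy, 2022). Those models have no article-specific neutral text, which is the source of (1). Bing et al. (2022) bound the error of estimated topic weights in terms of the error in the estimated topics, and Ke et al. (2024) survey related rates. We know of no earlier lower bound on the training sample needed for ranking in the KKX model.

Section 2 describes the model and our scores. Section 3 discusses the limits, and Section 4 concludes. The appendix contains the algorithms, formal statements, and proofs.

## 2 Methodology

### 2.1 Model Setup

The dictionary is partitioned into a charged set $S$ and a neutral set $N$. A word $j\in S$ has frequency $F_j$ and relative tone $t_j\in[-1,1]$, where $\sum_SF_j=1$ and $\sum_SF_jt_j=0$. The two topics of KKX are $F_j(1\pm t_j)$. We put $t_j=0$ on $N$.

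The *design* of an article consists of a sentiment $\eta=2p-1\in[-1,1]$, a number $s$ of charged tokens, a number of neutral tokens, and a distribution on $N$. Given the design, all tokens are independent. Each charged token equals $j$ with probability $F_j(1+\eta t_j)$, and each neutral token follows the given distribution. We write $d$ for the count vector and $\nu=\mathbb E[d\mid\text{design}]$. The design is not observed.

The training sample consists of $n$ independent articles $d_i$ with return signs $y_i\in\{\pm1\}$. Their designs may be fixed or random. Given design and text, $y_i=1$ with probability $g(\eta_i)$, where $g$ is nondecreasing.

Three parameters measure the signal: the sensitivity $\theta$ of returns to sentiment, a lower bound $\tau$ on $|t_j|$ over $S$, and a lower bound $\omega$ on a word's expected count per training article. We set
$$Z=n\omega\theta^2\tau^2. \tag{2}$$

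A *rule* uses the training sample, and possibly external randomness, to choose a score function $R(d)$. For two independent new articles, its misranking probability is
$$Q=\mathbb P\big\{(R(d^{(1)})-R(d^{(2)}))(\eta^{(1)}-\eta^{(2)})<0\big\}+\tfrac12\mathbb P\big\{R(d^{(1)})=R(d^{(2)})\big\}. \tag{3}$$
The sum of absolute rank differences lies between the number of discordant pairs and twice that number (Diaconis and Graham, 1977). Hence $Q\to0$ is equivalent to the KKX criterion that the expected Spearman correlation tends to one, with ties broken at random.

### 2.2 Scoring without a Word List

Algorithm 1 uses separate parts of the training sample to form two estimates, $A_j$ and $B_j$, of $\theta t_j$. Let $\Theta=\sum_SF_jt_j^2$. The sum $\sum_jd_jB_j$ is centered near $s\eta\,\theta\Theta$. It confounds strong sentiment with a large number of charged words, so we need a second statistic to remove $s$.

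The product $A_jB_j$ estimates $\theta^2t_j^2$, by the usual sample-splitting device for quadratic functionals. Algorithm 2 therefore uses
$$R(d)=\frac{\sum_jd_jB_j}{\sum_jd_jA_jB_j}. \tag{4}$$
The weights in the denominator can be negative. This lets neutral words cancel one another although none has been identified.

### 2.3 Scoring with an Impure Word List

When neutral words are very numerous, cancellation alone is too slow. Algorithm 3 first screens with $A$, at a threshold that may admit more neutral words than charged ones. It then weights the survivors by $B$, so that the false selections cancel.

### 2.4 Averaging Scores

A rule is *averaging* if its score always satisfies
$$\min\{R(d),R(d')\}\le R(d+d')\le\max\{R(d),R(d')\}. \tag{5}$$
The SESTM score with penalty $\lambda_0>0$ maximizes
$$\sum_{j\in\widehat S}d_j\Big[\log\big(p\widehat O_{+,j}+(1-p)\widehat O_{-,j}\big)+\lambda_0\log\big(p(1-p)\big)\Big]$$
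over $p$. This objective is additive in $d$. It is strictly concave unless $d$ contains no listed word, in which case it vanishes. So (5) holds however the list, topics and penalty are chosen. Algorithm 4, the share of positive words among listed words, is also averaging.

## 3 Limits to Ranking Accuracy

### 3.1 The Size of the Training Sample

Corollary B.3 shows that reaching misranking probability $\varepsilon$ takes
$$n\asymp\frac1{\omega\theta^2\tau^2}\left[\log\Big(1+\frac{\sqrt\ell}{\varepsilon L}\Big)+\log\Big(1+\frac{\ell}{\varepsilon^2\tau^2L^2}\Big)\right]$$
articles, provided $\varepsilon$ is above the unavoidable level $1/(\tau\sqrt L)$. The second logarithm is the cost of measuring an article's net tone. The first is the cost of counting its charged words. To show that the first is necessary, we construct two articles with the same net tone $s\eta$ and different $\eta$.

### 3.2 The Cost of Averaging

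**Table 1: Threshold on $Z$ for Consistent Ranking**

| $L=\ell^{1-\beta}$ | All rules | Averaging rules |
|---|---|---|
| $0<\beta\le1/2$ | $Z\gg\ell^{\beta-1/2}$ | $2(1-\sqrt{1-\beta})^2\log\ell$ |
| $1/2<\beta<3/4$ | $(2\beta-1)\log\ell$ | $2(1-\sqrt{1-\beta})^2\log\ell$ |
| $3/4\le\beta<1$ | $2(1-\sqrt{1-\beta})^2\log\ell$ | $2(1-\sqrt{1-\beta})^2\log\ell$ |

Note: The table takes $\tau$ fixed and assumes (B.7). The sufficient condition of KKX is $Z\gtrsim\log^2m$.

The last column has a simple explanation. Below that threshold, part of an article's neutral text looks exactly like charged text of zero sentiment. A consistent rule must treat this part as diluting the article. If the rule is averaging, the remaining neutral text must undo the dilution. That remainder must then score high for the sake of positive articles and low for the sake of negative ones, which is impossible.

### 3.3 Scope

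Our hard instances have Poisson training lengths and training sentiments $\pm\theta$, which the returns reveal. A corpus with widely dispersed sentiments and noisy returns can be easier, because word co-occurrence is then informative. Pooling many unlabeled new articles may also help. We do not characterize these gains, and we make no empirical claim.

## 4 Conclusion

For short articles and large dictionaries, the worst-case data requirement for ranking depends on the composition of the article being scored. It can lie far below the requirement for finding the sentiment words. When $L=\ell^{1-\beta}$ with $\beta<3/4$, reaching this limit requires giving up the averaging property that SESTM shares with dictionary averages.

# Appendix

## A Algorithms

A quantity that is undefined below is set to zero.

**Algorithm 1.**

S1. Assign each training article independently to fold $I_0$, $I_1$ or $I_2$, with probabilities $\pi_0,\pi_1,\pi_2$. The default is $1/3$ each.

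S2. Compute
$$\widehat\mu_j=\frac{\sum_{I_0}d_{ij}}{n\pi_0},\qquad A_j=\frac{\sum_{I_1}y_id_{ij}}{n\pi_1\widehat\mu_j},\qquad B_j=\frac{\sum_{I_2}y_id_{ij}}{n\pi_2\widehat\mu_j}.$$

S3. Given $\zeta\ge0$, let $v_j=1/(n\pi_1\widehat\mu_j)$, $\alpha_j=\max\{\theta\tau/2,\ \zeta\sqrt{v_j}\}$, and $\widehat S_\pm=\{j:\pm A_j>\alpha_j\}$.

**Algorithm 2.** Score an article by (4).

**Algorithm 3.** Let $U_\pm=\pm\sum_{\widehat S_\pm}d_jB_j$, and score by $\log U_+-\log U_-$.

**Algorithm 4.** Let $N_\pm=\sum_{\widehat S_\pm}d_j$, and score by $N_+/(N_++N_-)$.

Algorithm 2 needs no tuning. Algorithms 3 and 4 are tuned with the class parameters.

## B Statistical Theory

### B.1 Regularity Conditions

Fix $K\ge4$. Constants $c,C,C_0,C_1$ depend only on $K$, except that in Theorem B.4 they may also depend on $\beta$ and $r$. Let $\bar s=n^{-1}\sum_i\mathbb Es_i$ and $\mu_j=n^{-1}\sum_i\mathbb E\nu_{ij}$.

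Given $(n,m,\omega,\theta,\tau,L,\ell)$ with $\theta,\tau\in(0,1]$ and $1\le L\le\ell$, our class consists of all models satisfying (B.1)–(B.4). For the training sample,
$$\sum_i\mathbb E[s_i\eta_i]=\sum_i\mathbb E[s_iy_i]=0,\quad\sum_i\mathbb E[s_i\eta_iy_i]=n\bar s\theta,\quad\sum_i\mathbb E[\nu_{ij}y_i]=0\ \ (j\in N), \tag{B.1}$$
$$\mathbb E\exp\{\nu_{ij}/(K\mu_j)\}\le2\quad\text{for all }i,j, \tag{B.2}$$
$$\mu_j\ge\omega\ \text{ for all }j,\qquad|t_j|\ge\tau\ \text{ for }j\in S. \tag{B.3}$$
These correspond to (C.6) and (C.8)–(C.11) of KKX. We center sentiment with length weights, and our $\theta$ is four times theirs. Condition (B.2) relaxes their bounds on maxima so as to allow Poisson lengths.

New articles are i.i.d. and independent of the training sample, with $\eta$ uniform on $[-1/2,1/2]$. Almost surely,
$$s\ge L,\qquad\sum_j\nu_j\le\ell,\qquad\nu_j\le K\mu_j/\omega\ \text{ for all }j. \tag{B.4}$$
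The last inequality says that new articles are short: the rarest admissible words are expected to occur a bounded number of times.

Let $Q^*$ be the infimum over rules of the supremum of $Q$ over this class. Define $Q^*_{\rm av}$ in the same way for averaging rules. Put $\Lambda=\log(m\ell)$, and let $C_0$ be a sufficiently large constant. The lower bound needs a large dictionary:
$$L\ge C_0,\qquad\ell\ge32L,\qquad m\ge\ell\max\{1,\ 1/(\omega L),\ \tau^2/Z\}. \tag{B.5}$$
The upper bound needs
$$\ell\omega\Lambda\le1,\qquad n\omega\tau\ge C_0\Lambda. \tag{B.6}$$
The first part of (B.6) can be enforced by lowering $\omega$, at the cost of lowering $Z$. The second makes word frequencies estimable. It is equivalent to $Z\ge C_0\Lambda\theta^2\tau$, so it allows $Z\to0$ when returns are weakly informative.

### B.2 Minimax Accuracy

Define
$$\Psi(Z)^2=\min\left\{1,\ \frac1{L\tau^2}+\frac{\ell}{L^2}\Big(\frac1{\tau^2Z}+\frac1{Z^2}\Big)e^{-Z}\right\}.$$

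**Theorem B.1 (Lower Bound).** *Under (B.5), $Q^*\ge c\,\Psi(3Z)$.*

**Theorem B.2 (Upper Bound).** *Assume (B.6). Use Algorithm 2 if $Z<C_1$, and Algorithm 3 with $\zeta=0$ otherwise. Then $Q\le C\,\Psi(cZ)$ throughout the class. If each new article's $s$ is disclosed, the score $s^{-1}\sum_jd_jB_j$ satisfies*
$$Q^2\le C\Big(\frac1{L\tau^2}+\frac{\ell}{L^2\tau^2Z}\Big).$$

**Corollary B.3 (Sample Size).** *Assume (B.5), (B.6), and $C/(\tau\sqrt L)\le\varepsilon\le c$. Let*
$$Z_\varepsilon=\log\Big(1+\frac{\sqrt\ell}{\varepsilon L}\Big)+\log\Big(1+\frac{\ell}{\varepsilon^2\tau^2L^2}\Big).$$
*Then $Q^*\le\varepsilon$ if $Z\ge CZ_\varepsilon$, and $Q^*>\varepsilon$ if $Z\le cZ_\varepsilon$.*

### B.3 Exact Phase Boundaries

Let $\rho_{\rm av}(\beta)=(1-\sqrt{1-\beta})^2$. Let $\rho^*(\beta)=\max\{0,\beta-1/2\}$ for $\beta\le3/4$, and $\rho^*(\beta)=\rho_{\rm av}(\beta)$ otherwise.

**Theorem B.4 (Phase Diagram).** *Let $\ell\to\infty$, with $L=\ell^{1-\beta}$ for fixed $\beta\in(0,1)$ and $Z/(2\log\ell)\to r\in[0,\infty)$. Assume*
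$$\tau=\ell^{-o(1)},\qquad\ell\omega\Lambda\le1,\qquad n\omega\tau/\Lambda\to\infty,\qquad m\ge\max\{\ell^3,\ \ell/(\omega L)\}. \tag{B.7}$$

*(a) If $r>\rho^*(\beta)$, then $Q^*\to0$, and Algorithm 3 achieves this. If $r<\rho^*(\beta)$, then $Q^*\to1/2$.*

*(b) If $r>\rho_{\rm av}(\beta)$, then $Q^*_{\rm av}\to0$, and Algorithm 4 achieves this. If $r<\rho_{\rm av}(\beta)$, then $\liminf Q^*_{\rm av}>0$.*

For example, when $r>0$, (B.7) holds with $m=\ell^3$, $\omega=\ell^{-2}$, $\tau=\ell^{-o(1)}$ and $\theta^2\tau\to0$.

## C Mathematical Proofs

### C.1 Proof of Theorem B.1

**Training design.** All our lower bounds use the following design. Take $F$ uniform on $S$, with tones $\pm\tau$ that sum to zero. Let the $y_i$ be independent fair signs and set $\eta_i=\theta y_i$. Given the signs, let the counts be independent with
$$d_{ij}\sim\text{Poisson}\big(\omega(1+\theta y_it_j)\big). \tag{C.1}$$
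This is the model of Section 2.1 with Poisson lengths and $g(\eta)=1\{\eta>0\}$. Conditions (B.1) and (B.3) hold with $\mu_j=\omega$. A Poisson variable $X$ with mean $a\ge1$ has $\mathbb Ee^{X/(2a)}\le\exp(e^{1/2}-1)<2$. So (B.2) holds whenever $\omega|S|\ge1$ and $\omega|N|\ge1$. We take returns equal to their signs, so magnitudes carry no further information, and we condition on them throughout.

**Prior.** We may take $m$ even, since setting aside one neutral word changes only constants. Group the words in pairs, and put $\pi=8L/\ell\le1/4$ and $\lambda=\ell/(4m)$. Independently, each pair has tones $(\tau,-\tau)$, $(-\tau,\tau)$ or $(0,0)$, with probabilities $\pi/2$, $\pi/2$ and $1-\pi$.

Fix $\varepsilon\le1/2$. A new article has one of three equally likely types, independent of $\eta$. Its counts are independent Poisson variables with the following means.

- Type 0: word $j$ has mean $\lambda(1+\eta t_j)$.
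- Type 1: as type 0, but each neutral pair independently, with probability $\pi/(1-\pi)$, has both means multiplied by $1+\varepsilon$.
- Type 2: as type 0, but all charged means are multiplied by $1+\varepsilon$.

To stay in the class, condition the prior on $6mL/\ell\le|S|\le10mL/\ell$. Then condition each article, given its Poisson means, on $L\le s\le8L$ and total length at most $\ell$. The mean of $s$ lies in $[1.5L,3.75L]$, and the mean length is at most $3\ell/8$. By Chebyshev's inequality, each conditioning removes probability $O(1/L)$. Afterwards $\nu_j\le3$ and $\omega|N|\ge\omega|S|\ge1$, so (B.1)–(B.4) hold. We calculate without the conditioning, at a cost of $O(1/L)$ in total variation.

**Two comparisons.** Let the second new article have type 0 and sentiment $x_0\in[1/4,1/3]$. Take $x\in(x_0,(1+\varepsilon)x_0)$ and $x'=x/(1+\varepsilon)$, so that $x'<x_0<x\le1/2$. For the first article we compare

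(i) type 1 with sentiment $x$ against type 2 with sentiment $x'$;

(ii) type 0 with sentiment $x$ against type 0 with sentiment $x'$.

The data are the training sample and both articles. They are independent across pairs of words.

For one pair, let $\mathbb P_0$ make all counts independent Poisson, with mean $\lambda_k=\omega$ in the training coordinates and $\lambda_k=\lambda$ in the others. Let $\mathcal L_{\mathbf h}$ be the likelihood ratio for means $\lambda_k(1+h_k)$. Then
$$\mathbb E_0[\mathcal L_{\mathbf h}\mathcal L_{\mathbf h'}]=e^{\langle\mathbf h,\mathbf h'\rangle},\qquad\langle\mathbf h,\mathbf h'\rangle=\sum_k\lambda_kh_kh'_k. \tag{C.2}$$

Let $\mathbf a$ have entries $\pm\theta\tau y_i$ in training, $\pm x\tau$ in the first article, and $\pm x_0\tau$ in the second, with opposite signs for the two words. Let $\mathbf e$ equal $\varepsilon$ in both coordinates of the first article and zero elsewhere. Then $\langle\mathbf a,\mathbf e\rangle=0$ and $\|\mathbf e\|^2=2\lambda\varepsilon^2$. By (B.5), $\|\mathbf a\|^2\le2Z+\lambda\tau^2\le3Z$.

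In comparison (i), the two densities are
$$f=\tfrac\pi2(\mathcal L_{\mathbf a}+\mathcal L_{-\mathbf a})+\pi\mathcal L_{\mathbf e}+1-2\pi,\qquad f'=\tfrac\pi2(\mathcal L_{\mathbf e+\mathbf a}+\mathcal L_{\mathbf e-\mathbf a})+1-\pi.$$
By (C.2) and orthogonality,
$$\mathbb E_0(f-f')^2=\pi^2\big(e^{\|\mathbf e\|^2}-1\big)\big(\cosh\|\mathbf a\|^2-1\big).$$
Since $f\ge1/2$, the $\chi^2$ divergence is at most twice this. Sum over pairs and use $m\pi^2\lambda=16L^2/\ell$. The Kullback–Leibler divergence satisfies
$$\mathrm{KL}_{\rm(i)}\le C\varepsilon^2(L^2/\ell)Z^2e^{3Z}. \tag{C.3}$$

In comparison (ii), let $\mathbf a'$ be $\mathbf a$ with $x'$ in place of $x$. The densities are $\frac\pi2(\mathcal L_{\mathbf a}+\mathcal L_{-\mathbf a})+1-\pi$ and its analogue for $\mathbf a'$. By (C.2), their squared distance is
$$\pi^2\sum_{k=2,4,\dots}\frac{\|\mathbf a^{\otimes k}-\mathbf a'^{\otimes k}\|^2}{k!}\le\pi^2\|\mathbf a-\mathbf a'\|^2\sum_{k=2,4,\dots}\frac{k^2(3Z)^{k-1}}{k!}\le6\pi^2\lambda\tau^2\varepsilon^2Ze^{3Z}.$$
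Alternatively, reveal all tones. The divergence is then at most $2\lambda\tau^2\varepsilon^2\,\mathbb E|S|=4L\tau^2\varepsilon^2$. Hence
$$\mathrm{KL}_{\rm(ii)}\le C\varepsilon^2\tau^2\min\{(L^2/\ell)Ze^{3Z},\ L\}. \tag{C.4}$$

**Conclusion.** Choose $\varepsilon=c\Psi(3Z)$ with $c$ small. One of the bounds (C.3) and (C.4) is then at most $1/8$. By Pinsker's inequality, the corresponding total variation distance is at most $1/2$, even after conditioning. The correct order of the two articles differs under the two hypotheses, so their misranking probabilities sum to at least $1/2$. The admissible pairs $(x_0,x)$ have area at least $\varepsilon/48$, and $dx'/dx\ge2/3$. Integrating shows that the prior average of $Q$ is at least $c\varepsilon$. ∎

### C.2 Preliminaries for the Upper Bounds

Assume (B.6). By (B.1), $\mu_j=\bar sF_j$ on $S$, and $n^{-1}\sum_i\mathbb E[y_i\nu_{ij}]=\theta t_j\mu_j$ for all $j$. Summing (B.4) over $S$ gives
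$$\omega/\bar s\le K/L. \tag{C.5}$$
Put $T_1=\sum_SF_j|t_j|$. Then $\Theta\ge\tau^2$ and $\tau\le T_1\le\min\{\sqrt\Theta,\Theta/\tau\}$.

Let $\mathcal G$ be generated by the training designs, the signs, the folds, and the text in $I_0$. Put $\delta=C\sqrt{\Lambda/n}$ and $\delta_0=C\sqrt{\Lambda/(n\omega)}$. Let $\mathcal E\in\mathcal G$ be the event that, for all words $j$ and folds $h$,
$$\Big|\frac{\sum_{I_h}\nu_{ij}}{n\pi_h\mu_j}-1\Big|\le\delta,\qquad\Big|\frac{\sum_{I_h}y_i\nu_{ij}}{n\pi_h\mu_j}-\theta t_j\Big|\le\delta,\qquad\Big|\frac{\widehat\mu_j}{\mu_j}-1\Big|\le\delta_0. \tag{C.6}$$
For the first two bounds, apply Bernstein's inequality for sub-exponential variables, using (B.2). For the third, apply Chernoff's inequality to the tokens, given the designs and folds. A union bound gives $\mathbb P(\mathcal E^c)\le1/\ell$.

By (B.6),
$$\ell\delta^2\le C/(n\omega),\qquad\delta_0^2\le C\tau/C_0. \tag{C.7}$$
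We take $C_0$ large enough that $w_j=\mu_j/\widehat\mu_j\in[0.99,1.01]$ on $\mathcal E$.

Given $\mathcal G$, the vectors $A$ and $B$ are independent, and each is a sum over independent tokens. Bounding each token's variance by its second moment gives, on $\mathcal E$,
$$|\mathbb EA_j-\theta w_jt_j|\le2\delta,\qquad\operatorname{Var}\Big(\sum_jx_jA_j\Big)\le C\sum_j\frac{x_j^2}{n\mu_j}. \tag{C.8}$$
Now condition also on the design of a new article. By (B.4), (C.7) and Cauchy–Schwarz,
$$\mathbb E\Big[\sum_j\nu_jx_j(A_j-\theta w_jt_j)\Big]^2\le C\sum_j\frac{\nu_j^2x_j^2}{n\mu_j}+4\ell\delta^2\sum_j\nu_jx_j^2\le\frac C{n\omega}\sum_j\nu_jx_j^2. \tag{C.9}$$
Both (C.8) and (C.9) hold for $B$ as well.

**Lemma C.1.** *Let $x$ be determined by $\mathcal G$ and $A$. Given these and the new design, on $\mathcal E$,*
$$\mathbb E\Big[\sum_jd_jx_jB_j-\theta\sum_j\nu_jx_jw_jt_j\Big]^2\le C\sum_j\nu_jx_j^2\Big(\theta^2t_j^2+\frac1{n\omega}\Big).$$

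*Proof.* Given $B$, the first sum has mean $\sum_j\nu_jx_jB_j$ and variance at most $\sum_j\nu_jx_j^2B_j^2$. By (C.7) and (C.8), $\mathbb EB_j^2\le C(\theta^2t_j^2+1/(n\omega))$. Apply (C.9) to the mean. ∎

**Lemma C.2.** *Let an event $\mathcal H$, a function $\varphi$ and a number $\Gamma>0$ be determined by the training variables. If $\varphi'\ge\Gamma$ on $[-1/2,1/2]$ whenever $\mathcal H$ occurs, then*
$$Q\le\mathbb P(\mathcal H^c)+8\,\mathbb E\big[1_{\mathcal H}\min\{1,|R(d)-\varphi(\eta)|/\Gamma\}\big].$$

*Proof.* On $\mathcal H$, a reversal or tie forces $|\eta^{(1)}-\eta^{(2)}|\le2|R(d^{(k)})-\varphi(\eta^{(k)})|/\Gamma$ for $k=1$ or $k=2$. The other article's sentiment has density one and is independent of article $k$ and of the training variables. ∎

The next lemma treats Algorithm 3. A word is *correctly listed* if it enters the list with the sign of its tone. Any other entry, including any entry of a neutral word, is *wrong*.

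**Lemma C.3.** *Let $Z\ge1$, and let $p,p_0$ be numbers with $p_0\le p/80$. Suppose that, given $\mathcal G$ and on $\mathcal E$,*

- *each $j\in S$ is correctly listed with probability $p_j\ge p$, where $F_j(1-p_j)\le C/L$;*
- *each word is wrongly listed with probability at most $p_0$.*

*Then Algorithm 3 satisfies*
$$Q\le C\Big(\frac1{Lp\tau^2}+\frac{\ell p_0}{L^2p^2\tau^2}\Big)^{1/2}+C\min\Big\{\frac{p_0}p,\ \frac1{Lp^2\tau}\Big\}.$$

*Proof.* A multinomial vector is negatively associated, and this property is preserved by negating the vector and by adding independent such vectors (Joag-Dev and Proschan, 1983). Thus, given $\mathcal G$, the events $\{j\in\widehat S_+\}$ have nonpositive pairwise covariances. The same holds for $\widehat S_-$.

Let $G_\pm$ be the sum of $F_j|t_j|$ over correct entries of $\widehat S_\pm$, and let $G'$ be the sum over wrongly listed charged words. Since $\sum_SF_jt_j=0$, we have $\mathbb EG_\pm\ge pT_1/2$. Also $\operatorname{Var}G_\pm\le(C/L)\mathbb EG_\pm$. Hence
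$$\mathbb P(G_\pm<pT_1/4\mid\mathcal G)\le C/(Lp\tau). \tag{C.10}$$
Similarly, $\mathbb EG'\le p_0T_1$ and $\operatorname{Var}G'\le CT_1/L$. The Markov and Chebyshev inequalities bound $\mathbb P(G'>pT_1/40\mid\mathcal G)$ by the last term of the lemma. Let $\mathcal H$ be the part of $\mathcal E$ on which $G_\pm\ge pT_1/4\ge10G'$.

Define
$$W_\pm(\eta)=\pm\sum_{\widehat S_\pm\cap S}F_jw_jt_j(1+\eta t_j),\qquad H_\pm=\sum_{\widehat S_\pm\cap S}F_jw_jt_j^2.$$
On $\mathcal H$, we have $G_\pm/3\le W_\pm\le2G_\pm$ and $p\tau^2/5\le H_\pm\le2G_\pm$. The function $\varphi=\log(W_+/W_-)$ satisfies
$$\varphi'=\frac{H_+}{W_+}+\frac{H_-}{W_-}\ge\Gamma:=\max_\pm\frac{H_\pm}{2G_\pm}.$$
Note that $\Gamma\le1$ and $\Gamma W_\pm\ge H_\pm/6$. With $e_\pm=|U_\pm/(s\theta W_\pm)-1|$, it follows that
$$\min\{1,|R-\varphi|/\Gamma\}\le2(e_++e_-)/\Gamma.$$

Apply Lemma C.1 with $x$ the indicator of $\widehat S_\pm$. On $S$ we have $1/(n\omega)\le\theta^2t_j^2$, because $Z\ge1$. Therefore
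$$\mathbb E(e_\pm/\Gamma)^2\le\frac C{sH_\pm}+\frac{C\sum_{\widehat S_\pm\cap N}\nu_j}{n\omega\theta^2s^2H_\pm^2}\le\frac C{Lp\tau^2}+\frac{C\sum_{\widehat S_\pm\cap N}\nu_j}{L^2p^2\tau^2}.$$
The remaining sum has expectation at most $\ell p_0$. Lemma C.2 finishes the proof. ∎

To verify the hypotheses of Lemma C.3, note that $A_j-\mathbb EA_j$ is, given $\mathcal G$, a sum of independent centered terms bounded by $v_j$. On $\mathcal E$ its variance is at most $(1+\delta)w_jv_j$. Bernstein's inequality gives
$$\mathbb P\big(\pm(A_j-\mathbb EA_j)\ge u\mid\mathcal G\big)\le\exp\Big\{-\frac{u^2}{2v_j((1+\delta)w_j+u/3)}\Big\}. \tag{C.11}$$

### C.3 Proofs of Theorem B.2 and Corollary B.3

**Algorithm 2.** Put
$$U=\frac{\sum_jd_jB_j}{s\theta\Theta},\qquad V=\frac{\sum_jd_jA_jB_j}{s\theta^2\Theta},$$
so that $\theta R=U/V$. For $k=0,1$, let
$$a_k=\Theta^{-1}\sum_SF_jw_jt_j^{k+1},\qquad b_k=\Theta^{-1}\sum_SF_jw_j^2t_j^{k+2}.$$
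Work on $\mathcal E$. Lemma C.1 with $x_j=1$ gives
$$\mathbb E(U-a_0-a_1\eta)^2\le C\Big(\frac1{L\tau^2}+\frac\ell{L^2\tau^2Z}\Big). \tag{C.12}$$
Since $a_1\ge0.99$, Lemma C.2 now proves the claim for disclosed $s$.

For $V$, apply Lemma C.1 with $x=A$ and average over $A$. Then apply (C.9) with $x_j=\theta w_jt_j$. Before normalization, the two mean squared errors total at most
$$C\sum_j\nu_j\Big(\theta^2t_j^2+\frac1{n\omega}\Big)^2\le C\Big(s\theta^4\Theta+\frac\ell{(n\omega)^2}\Big).$$
Hence
$$\mathbb E(V-b_0-b_1\eta)^2\le C\Big(\frac1{L\tau^2}+\frac\ell{L^2Z^2}\Big). \tag{C.13}$$

It remains to bound $a_0$. Write $\xi_j=\widehat\mu_j/\mu_j-1$, so that $|w_j-1+\xi_j|\le2\delta_0^2$ on $\mathcal E$. For large $C_0$,
$$\Big|\Theta a_0+\sum_SF_jt_j\xi_j\Big|\le2\delta_0^2T_1\le\Theta/20.$$
Condition only on designs and folds that satisfy the first bound in (C.6). Then $\sum_SF_jt_j\xi_j$ has mean at most $\delta\sqrt\Theta$ in absolute value, and variance at most $C\Theta/(n\bar s)$. By (C.5) and (C.7), its second moment is at most $C\Theta/(n\omega L)$. Therefore
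$$\mathbb P(\mathcal E,\ |a_0|>0.1)\le C/(LZ).$$

On $\mathcal H=\mathcal E\cap\{|a_0|\le0.1\}$, we have $a_1,b_0\in[0.9,1.1]$ and $|b_1|\le b_0$. So $\varphi(\eta)=(a_0+a_1\eta)/(b_0+b_1\eta)$ is bounded, has denominator at least $0.45$, and satisfies $\varphi'\ge0.3$. Consequently
$$\min\{1,|U/V-\varphi|\}\le C\big(|U-a_0-a_1\eta|+|V-b_0-b_1\eta|\big).$$
Lemma C.2, (C.12) and (C.13) give $Q\le C\Psi(cZ)$ when $Z<C_1$.

**Algorithm 3.** By (C.7), $\delta^2\le C\theta^2\tau^2/(Z\ell)$. So for $Z\ge C_1$,
$$|\mathbb EA_j-\theta t_j|\le0.02\,\theta\max\{|t_j|,\tau\}.$$
If $\theta|t_j|\ge2\alpha_j$, failing to list word $j$ correctly requires a deviation of at least $\theta\tau/3$. By (C.11) and (C.5),
$$1-p_j\le e^{-cZ\mu_j/\omega},\qquad F_j(1-p_j)\le\frac{\mu_j}{\bar s}\cdot\frac\omega{cZ\mu_j}\le\frac CL. \tag{C.14}$$
With $\zeta=0$, this covers every $j\in S$. Likewise, a wrong entry has probability at most $2e^{-cZ}$. Lemma C.3 with $p=1/2$ and $p_0=2e^{-cZ}$ proves Theorem B.2, after reducing $c$.

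**Corollary B.3.** For $z>0$, both $ze^{z/2}$ and $ze^z$ lie between $e^{z/2}-1$ and $e^{2z}-1$. Also, $(1+\xi)^a-1$ is at least $a\xi$ for $a\ge1$ and at most $a\xi$ for $0<a\le1$. Apply these facts to the two $Z$-dependent terms of $\Psi$, with $\xi=\sqrt\ell/(\varepsilon L)$ and $\xi=\ell/(\varepsilon\tau L)^2$. ∎

### C.4 Proof of Theorem B.4: Upper Bounds

Fix $0<r'<\min\{r,1\}$ and $q>r'$. Choose $\pi_1\in(r'/r,1)$, $\pi_0=\pi_2$, and $\zeta=\sqrt{2q\log\ell}$. We first show that Lemma C.3 applies with
$$p_0=\ell^{-q+o(1)},\qquad p=\ell^{-D-o(1)},\qquad D=(\sqrt q-\sqrt{r'})^2<q. \tag{C.15}$$

By (B.7), the following hold uniformly on $\mathcal E$:
$$w_j\to1,\qquad\zeta\sqrt{v_j}\to0,\qquad\mathbb EA_j=\theta t_j+o(\theta\max\{|t_j|,\tau\}).$$
A wrong entry requires a deviation of at least $(1-o(1))\zeta\sqrt{v_j}$. So (C.11) gives the claim for $p_0$.

Charged words with $\theta|t_j|\ge2\alpha_j$ are covered by (C.14). For any other charged word, $\alpha_j=\zeta\sqrt{v_j}>\theta\tau/2$. This forces $\mu_j\le C\omega$, and so $F_j\le C/L$. Each token equals $j$ with probability at most $2F_j\to0$, so $\operatorname{Var}A_j=(1+o(1))v_j$. For large $\ell$, the mean of $A_j$ has the correct sign and magnitude at least $\sqrt{2r'v_j\log\ell}$.

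We use Kolmogorov's lower bound (Stout, 1974, Theorem 5.2.2). If independent centered terms are bounded by $v$ and have total variance $\sigma^2$, their sum exceeds $u$ with probability at least $\exp\{-(1+o(1))u^2/(2\sigma^2)\}$ as $u/\sigma\to\infty$ and $uv/\sigma^2\to0$. Taking $u=\sqrt{2Dv_j\log\ell}$ proves (C.15).

**Part (a).** Take $r'>\rho^*(\beta)$ and $q=\min\{4r',1\}$. By Lemma C.3, it suffices that $2(1-\beta-D)>1-q$. For $r'\le1/4$ this reads $r'>\beta-1/2$. For $r'>1/4$ it reads $r'>\rho_{\rm av}(\beta)$. In either case it follows from $r'>\rho^*(\beta)$.

**Part (b).** Take $r'>\rho_{\rm av}(\beta)$, and take $q>1$ close enough to one that $D<1-\beta$. The expected number of wrongly listed tokens in a new article is at most $\ell p_0\to0$.

Let $M_\pm(\eta)$ be the sum of $F_j(1+\eta t_j)$ over correct entries of $\widehat S_\pm$. By (C.10), $M_\pm\ge G_\pm/2\ge p\tau/8$ with probability tending to one. The counts of correctly listed tokens are binomial with means $sM_\pm$. Therefore
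$$\log(N_+/N_-)=\log(M_+/M_-)+O_P\big((Lp\tau)^{-1/2}\big)=\log(M_+/M_-)+o_P(\tau).$$
The derivative of $\log(M_+/M_-)$ is $G_+/M_++G_-/M_-\ge\tau$. Lemma C.2 gives $Q\to0$. All these bounds are uniform over the class. ∎

### C.5 Proof of Theorem B.4: Lower Bounds

**Prior.** Let $b=\lfloor\ell/(8L)\rfloor$, and form $k=2\lfloor m/(2b)\rfloor$ blocks of $b$ words. Leftover words are neutral and absent from new articles. Assign tone $\tau$ to half of the blocks and $-\tau$ to the rest, and write $\bar t_j$ for the tone of the block containing $j$. Independently in each block, one uniformly chosen word is charged with that tone. Training follows (C.1), which is admissible by (B.7).

Put $\lambda=2L/k$. An article of kind $(\kappa,\kappa')$ has independent Poisson counts, with mean $\kappa\lambda(1+\eta t_j)$ on charged words and $\kappa'\lambda$ on the other block words. We use kind I $=(1,1)$ and kind II $=(2,1/2)$. As in Section C.1, conditioning on $L\le s\le8L$ and length at most $\ell$ enforces (B.4), at a cost of $o(1)$ in total variation.

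**Reduction.** Let $\gamma_j$ be the posterior probability, given the training sample, that word $j$ is charged. The blocks remain independent under the posterior.

The number of tokens that an article places in a block does not depend on which word is charged. With probability $1-O(\ell^2/k)=1-o(1)$, two articles together place at most one token in each block. On this event, their tokens are independent draws from the posterior predictive distributions of their blocks. Hence, up to $o(1)$ in total variation, the two articles are, given the training sample, independent Poisson vectors with means
$$\lambda\big[\kappa(1+\eta\bar t_j)\gamma_j+\kappa'(1-\gamma_j)\big]. \tag{C.16}$$
We work with (C.16) from now on.

**Posterior moments.** In both lower bounds, $r<\beta$. We claim that for each fixed $u>0$,
$$\lambda\,\mathbb E\sum_j\gamma_j^{1+u}\le\ell^{\,1-(1+u)(\beta-ru)+o(1)}. \tag{C.17}$$

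Let $\mathcal L_j$ be the likelihood ratio of charged to neutral for the training counts of word $j$. Within a block, $\gamma_j$ is proportional to $\mathcal L_j$. Write $h_i=\theta y_i\bar t_j$, and note that $h_i^2=Z/(n\omega)\to0$. Under the neutral law,
$$\mathbb E_0\mathcal L_j^{1+u}=\exp\Big\{\omega\sum_i\big[(1+h_i)^{1+u}-1-(1+u)h_i\big]\Big\}=\ell^{\,ru(1+u)+o(1)}. \tag{C.18}$$

Fix $r_1\in(r,\beta)$. Applying (C.18) with a small exponent $u_1$ gives
$$\mathbb E_0\min\{\mathcal L_j,\ell^{r_1}\}\ge1-\ell^{-u_1r_1}\mathbb E_0\mathcal L_j^{1+u_1}\to1.$$
By Chernoff's inequality, the $b-1$ neutral likelihood ratios in a block sum to at least $b/4$, except with probability $\exp(-cb\ell^{-r_1})$. This probability is smaller than any power of $1/\ell$. Outside that event, the charged word $J$ has $\gamma_J\le4\mathcal L_J/b$. Finally,
$$\lambda\,\mathbb E\sum_j\gamma_j^{1+u}=2L\,\mathbb E\gamma_J^u,\qquad\mathbb E\mathcal L_J^u=\mathbb E_0\mathcal L_j^{1+u}.$$
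This proves (C.17).

Let $v=\sqrt{1-\beta}$ and $u^*=v/(1-v)$. At $u=u^*$, the exponent in (C.17) vanishes for $r=(1-v)^2=\rho_{\rm av}(\beta)$ and is negative for smaller $r$. Note that $u^*\le1$ exactly when $\beta\ge3/4$.

**Part (a).** Use only kind I, whose means are $\lambda(1+\eta\bar t_j\gamma_j)$. The Kullback–Leibler divergence from the law with $\eta=0$ is at most $\lambda\sum_j\gamma_j^2$. Its expectation tends to zero by (C.17), with $u=1$ if $\beta\le3/4$ and $u=u^*$ otherwise. By Pinsker's inequality, the data are within $o(1)$ of being independent of the two sentiments. So the prior average of $Q$ is $1/2-o(1)$ for every rule. A constant score has $Q=1/2$, and hence $Q^*\to1/2$.

**Part (b).** Let kinds I and II be equally likely, independently of $\eta$. Let $\bar Q$ be the prior average of $Q$ for an averaging rule.

Draw $a$ uniformly from $[0.4,0.5]$. Given $a$ and the training sample, draw independent Poisson vectors with means
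$$X_\pm:\ \lambda\Big[(1\pm a\bar t_j)\gamma_j+\frac{1-\gamma_j}2\Big],\qquad Y:\ \lambda\gamma_j1\{\gamma_j\le\tfrac13\},\qquad Y':\ \lambda\Big[\frac{1-\gamma_j}2-\gamma_j1\{\gamma_j\le\tfrac13\}\Big].$$
All these means are nonnegative. By (C.16), $X_\pm+Y+Y'$ is an article of kind I with sentiment $\pm a$.

The vector $X_\pm+Y$ is an article of kind II with sentiment $\pm a/2$, apart from omitted tokens. Their expected number is at most $3^{u^*}\lambda\,\mathbb E\sum_j\gamma_j^{1+u^*}$, which tends to zero by (C.17).

Draw two further independent articles $D_\pm$ of kind I, with sentiments uniform on $\pm[0.3,0.35]$. Consider the five inequalities
$$R(X_++Y)<R(D_+)<R(X_++Y+Y'),$$
$$R(X_-+Y+Y')<R(D_-)<R(X_-+Y),$$
$$R(D_-)<R(D_+).$$
Each says that two conditionally independent new articles are ranked correctly. In each case, their kinds and sentiments have a bounded density relative to the population law. So each inequality fails with probability at most $C\bar Q+o(1)$.

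Suppose all five hold. By (5), the first line forces $R(Y')>R(D_+)$, and the second forces $R(Y')<R(D_-)$. This contradicts the third line. Hence $1\le5C\bar Q+o(1)$, and $\liminf Q^*_{\rm av}>0$. ∎
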